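# The Exponent of 1/ε for Packing LPs is Optimal, Assuming Conjugate Gradient is Optimal for a Single Sparse System

Claude

*Autonomous unpublished manuscript*

## Abstract

Packing linear programs with $N$ non-zeros can be solved to accuracy $\epsilon$ in time $\widetilde O(N/\epsilon)$. Kyng, Wang and Zhang ruled out time $\widetilde O(N/\epsilon^{0.165})$ under a hardness assumption for linear equations. We show that the exponent 1 is optimal, unless Conjugate Gradient can be improved polynomially on a single sparse system. All our results concern randomized algorithms in the Real RAM model with random reals.

Our first main result reduces one linear system, with condition number at most $K$ and at most $s$ non-zeros per row, to polylogarithmically many packing LPs of proportional size with $1/\epsilon=\widetilde O(\sqrt s\,K)$. The earlier sparse reduction needs $1/\epsilon$ of order $m^{3/2}K^3$ for $m$ equations. Thus an $\widetilde O(N/\epsilon^\alpha)$ packing solver would solve every system with polylogarithmic $s$ in time $\widetilde O(NK^\alpha)$, where Conjugate Gradient takes $\widetilde O(NK)$. Under the original assumption, which does not limit $s$, the exponent $0.165$ rises to $0.565$.

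Our second main result is a converse for matrices with a bounded number of non-zeros in each row and column. In this class, the exponent of $1/\epsilon$ for packing LPs can be lowered below 1 if and only if the exponent of $K$ for linear equations can. Both results also hold for covering LPs.

## 1 Introduction

A non-negative matrix $C$ and non-negative vectors $b,c$ define a packing LP and its dual covering LP:

$$\max_{x\ge0}\{c^\top x: Cx\le b\},\qquad \min_{y\ge 0}\{b^\top y: C^\top y\ge c\}.\tag{1.1}$$

We assume their common optimum OPT is finite. To solve either one *to accuracy $\epsilon$* is to find a feasible point whose value is within $\epsilon\cdot\mathrm{OPT}$ of OPT.

Let $N$ count the non-zeros, and let $D$ count the variables and constraints. Both LPs can be solved in time $\widetilde O(N/\epsilon)$ [AZO15, WRM16], and in time $\widetilde O(N+D/\epsilon^2)$ [KY14]. We ask whether these exponents of $1/\epsilon$ can be reduced.

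Kyng, Wang and Zhang [KWZ20] connected this question to linear equations. Consider an $m\times n$ matrix $A$ with $N$ non-zeros and condition number at most $K$. They showed that an $\widetilde O(N/\epsilon^\alpha)$ packing solver gives a solver for $Ax=b$ running in time $\widetilde O(N(m^{3/2}K^3)^\alpha)$. The benchmark is the $\widetilde O(NK)$ time of Conjugate Gradient (CG) on the normal equations [HS52]. Their bound can beat it only if $\alpha<1/3$.

**Our results.** Define

$$s(A)=\min\{\text{most non-zeros in a row},\ \text{most non-zeros in a column},\ \sqrt N\}.$$

We replace the factor $m^{3/2}K^3$ by $\sqrt{s(A)}\,K$.

**Theorem 1.1.** *[Informal Statement] In the randomized Real RAM model, suppose packing LPs, or covering LPs, can be solved in time $\widetilde O(N/\epsilon^\alpha)$. Then any system $Ax=b$ of full column rank with condition number at most a given $K$ can be solved to high accuracy in time*
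$$\widetilde O\big(N(\sqrt{s(A)}\,K)^\alpha\big).$$
*In particular, any $\alpha<1$ beats the CG bound on all such matrices with polylogarithmically many non-zeros per row.*

The theorem applies to one matrix and one worst-case right-hand side, with no preprocessing or amortization. It also strengthens the conclusions drawn from the hypotheses of [KWZ20], which we recall in Section 3 and apply to randomized algorithms. The table shows the values of $\alpha$ ruled out.

| Assumption | Reduction of [KWZ20] | This paper |
|---|---|---|
| $\mathrm{LTH}_{10}^{2.01}$ | $0.0003$ | $0.00095$ |
| $\mathrm{SLTH}_{1.5}^{1.99}$ | $0.165$ | $0.565$ |
| $\mathrm{SLTH}_{1}^{1.99}$ | $0.22$ | $0.792$ |
| CG has the optimal exponent of $K$ for polylogarithmic $s(A)$ | none above $1/3$ | every $\alpha<1$ |

The exponent 2 of [KY14] is conditionally optimal as well. Lowering it would solve dense systems with a small polynomial condition number in nearly linear time. Corollary 3.2 gives a trade-off between the two exponents.

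We next show that, on a natural class of LPs, an assumption about linear equations is unavoidable. The *degree* of a matrix is the largest number of non-zeros in any row or column. The degree of an LP is that of its constraint matrix.

**Theorem 1.2.** *[Informal Statement] In the randomized Real RAM model, the following are equivalent.*

1. *For some $\alpha<1$, linear systems of every fixed degree can be solved in time $\widetilde O(NK^\alpha)$.*
2. *For some $\alpha<1$, packing LPs of every fixed degree can be solved in time $\widetilde O(N/\epsilon^\alpha)$.*
3. *For some $\alpha<1$, covering LPs of every fixed degree can be solved in time $\widetilde O(N/\epsilon^\alpha)$.*

We do not know whether the first statement gives a faster solver for LPs of unbounded degree.

**Our reduction.** We first pass to a system $Mz=r$ in which $M$ is the identity plus a skew-symmetric matrix. Every error vector $e$ then satisfies $\|e\|_2^2=e^\top Me$.

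Suppose we knew bounds $u_i\ge|z_i|$. A packing LP can find a point in this box whose residual is small in the $\ell_1$ norm weighted by $u$. The identity above turns this into

$$\|e\|_2^2=O\big(\epsilon\sqrt{s(A)}\,K\big)\,\|u\|_2^2.$$

So the accuracy we want is enough, provided $\|u\|_2$ is within a polylogarithmic factor of $\|z\|_2$. The difficulty is to find such a $u$, and to do so again for each remaining error. A uniform bound can lose a factor of the dimension in $\|u\|_2^2$.

Imagine instead that the unknown is a matrix $Z$ with $\ell$ columns, where $\ell$ is polylogarithmic. We are given $MZ$ and the hint $ZG$, for a random sign matrix $G$ with $\ell-1$ columns. For any current estimate $\widehat Z$, a few unused columns of $(Z-\widehat Z)G$ reveal the size of every row of the error. This supplies $u$ in every round.

It remains to produce the hint without knowing the solution. Some unit vector $\theta$ satisfies $\theta^\top G=0$. We take $Z=Z_0+z\theta^\top$, where $Z_0$ is large random noise that we generate ourselves. Both $MZ=MZ_0+r\theta^\top$ and $ZG=Z_0G$ are computable. The noise makes $Z$ almost independent of $G$, so the procedure still recovers $Z$, and with it $z$.

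**Discussion of our reduction.** Two ideas come from [KWZ20]: using a bounding box to make coefficients non-negative, and amplifying accuracy by iterative refinement. The matrix $M$ is a standard form of regularized least squares [Sau95], and a related saddle-point form is used for regression in [CJST20]. Sign sketches go back to [AMS99], the use of a fresh sketch in each adaptive round appears in [BJWY20], and additive masking is the usual tool for random self-reduction [BLR93]. Our contribution is to combine the weighted error bound with hiding the unknown in the kernel of the sketch. This removes the dependence on the dimension.

Unlike the reduction of [KWZ20], ours is randomized. It samples real numbers, and we make no claim about bit complexity.

### 1.1 Previous Works

Width-independent solvers for packing and covering LPs began with Luby and Nisan [LN93]. Diakonikolas and Kornowski [DK26] recently showed that $\widetilde\Theta(1/\epsilon)$ matrix-vector products are necessary and sufficient for deterministic algorithms. Their lower bound is unconditional, but it does not cover algorithms that use randomness or read individual entries, such as those of [AZO15, KY14, WRM16]. For unrestricted algorithms they cite the exponent $0.165$ of [KWZ20], and we know of no published improvement. Wu and Fang [WF26] reduce linear systems to matrix games in the matrix-vector model.

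For linear equations, Dereziński, Epperly and Meyer [DEM26] proved that randomized algorithms need $\Omega(K)$ matrix-vector products on general matrices. This is evidence for the optimality of CG, though it is not a running time bound. CG terminates after $n$ steps in exact arithmetic, and Kelner [Kel26] obtained a comparable bound in bit complexity. The time $NK$ can therefore be optimal only for $K$ up to about $n$. Bafna and Vyas [BV21] derived hardness of approximate linear equation solving from conjectures about computing rank.

### 1.2 Organization of the Remaining Paper

Section 2 fixes the model and notation. Section 3 states the hypotheses and the two main theorems, and derives their consequences. Section 4 proves the reduction, and Section 5 proves the converse.

## 2 Preliminaries

### 2.1 Notations

Our Real RAM can take square roots and draw uniform reals from $[0,1]$. The notation $\widetilde O$ hides factors polylogarithmic in the input size, the condition number bound and the inverse accuracy.

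A randomized solver must succeed with probability $2/3$. Running it $O(\log(1/\eta))$ times and keeping the best answer lowers the failure probability to $\eta$. For an LP, the best answer is the best feasible one. For a linear system, it is the one with the smallest residual.

Inequalities and absolute values of vectors and matrices are entrywise. We write $B^+$ and $B^-$ for the positive and negative parts of $B$, so $B=B^+-B^-$ and $|B|=B^++B^-$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$.

**Claim 2.1.** *If every row and column of $A$ has Euclidean norm at most 1, then $\|A\|_2\le\||A|\|_2\le\sqrt{s(A)}$.*

*Proof.* The first inequality follows from $|Ay|\le|A||y|$. If each row has at most $s$ non-zeros, Cauchy–Schwarz gives $\||A|y\|_2^2\le s\sum_{i,j}A_{ij}^2y_j^2\le s\|y\|_2^2$. Transposing handles columns. Finally, for unit vectors $x,y\ge0$,

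$$(x^\top|A|y)^2\le\Big(\sum_{i,j}x_iy_jA_{ij}^2\Big)\Big(\sum_{A_{ij}\ne0}x_iy_j\Big)\le 1\cdot\sqrt N .$$

Here we used $x_iy_j\le(x_i^2+y_j^2)/2$ in the first factor and Cauchy–Schwarz in the second. ∎

### 2.2 Approximately Solving A Linear Equation

Throughout, $A\in\mathbb R^{m\times n}$ has full column rank and $N$ non-zeros. We delete zero rows, so $n\le m\le N$. Let $\Pi_A$ be the orthogonal projection onto the image of $A$.

**Definition 2.1.** The problem $\mathrm{LEA}(A,b,\delta)$ asks for $x$ with $\|Ax-\Pi_Ab\|_2\le\delta\|\Pi_Ab\|_2$.

This is the problem of [KWZ20], up to squaring $\delta$. The next lemma is classical iterative refinement.

**Lemma 2.1.** *$\mathrm{LEA}(A,b,\delta)$ reduces to $\lceil\log_2(1/\delta)\rceil$ instances $\mathrm{LEA}(A,b',1/2)$.*

*Proof.* Start from $x=0$, and repeatedly add to $x$ a solution for $b'=b-Ax$. Since $\Pi_Ab'=\Pi_Ab-Ax$, each round halves the error. ∎

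## 3 Linear Equation Hardness Assumptions and Consequences

We recall the two hypotheses of [KWZ20], stated here for randomized algorithms.

**Definition 3.1.** $\mathrm{LTH}_k^\gamma$ asserts that no algorithm solves $\mathrm{LEA}(A,b,n^{-10k})$ in time $\widetilde O(n^\gamma)$ for all $n\times n$ matrices with $\kappa(A)\le n^k$.

**Definition 3.2.** $\mathrm{SLTH}_k^\gamma$ asserts that no algorithm solves $\mathrm{LEA}(A,b,n^{-10k})$ in time $\widetilde O(N^\gamma)$ for all $m\times n$ matrices with $\kappa(A)\le N^k$.

The case $\mathrm{LTH}^{2.372}_{1.5}$ considered in [KWZ20] has since been refuted by faster matrix multiplication [ADV+25], and a recent preprint gives exponent $9/4$ [Ope26]. We do not use that case.

Our two main theorems are as follows.

**Theorem 3.1 (Reduction).** *Let $K\ge\kappa(A)$ and $0<\delta\le1/2$ be given, and put $L=\log_2(NK/\delta)$. A randomized algorithm solves $\mathrm{LEA}(A,b,\delta)$ with probability at least $1-\delta$, using $\widetilde O(N)$ time and the solutions of $O(L^4)$ packing LPs to an accuracy $\epsilon$ with*
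$$1/\epsilon=O\big(\sqrt{s(A)}\,K\,L^4\big).$$
*Each LP has $O(N)$ non-zeros and $O(m)$ variables and constraints. If $A$ has degree $d$, each LP has degree at most $d+2$. The same holds with covering LPs in place of packing LPs.*

**Theorem 3.2 (Converse).** *Fix $d\geq 1$ and $\alpha\in[0,1]$. Suppose that, given $K\ge\kappa(A)$, one can solve $\mathrm{LEA}(A,b,1/2)$ in time $\widetilde O(NK^\alpha)$ for all square $A$ of degree at most $d+1$. Then packing and covering LPs of degree at most $d$ can be solved to accuracy $\epsilon$ in time $\widetilde O(N/\epsilon^{(2+\alpha)/3})$.*

Theorem 1.1 is immediate from Theorem 3.1. So is the following improvement of Corollaries 3.1 and 3.2 of [KWZ20], where the exponents are $\beta+\alpha(3k+1)$ and $1+\alpha(3k+3/2)$.

**Corollary 3.1.** *The following hold for packing LPs and for covering LPs.*

1. *A solver for $O(n)\times O(n)$ LPs with time $\widetilde O(n^\beta/\epsilon^\alpha)$, where $\beta\ge2$, refutes $\mathrm{LTH}_k^{\beta+\alpha(k+1/2)}$.*
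2. *A solver with time $\widetilde O(N/\epsilon^\alpha)$ refutes $\mathrm{SLTH}_k^{1+\alpha(k+1/4)}$.*

*Proof.* Use $s(A)\le n$ for the first part and $s(A)\le\sqrt N$ for the second. ∎

This gives the first three rows of the table. For example, $1+0.565\cdot1.75\le1.99$.

Since the reduction also preserves dimensions, it constrains solvers that are faster on denser inputs.

**Corollary 3.2.** *Let $0\le\alpha\le\beta$ with $\alpha+\beta<2$, and put $q=2/(2+\alpha-\beta)$, so that $q\alpha<1$. Suppose packing LPs, or covering LPs, can be solved in time $\widetilde O(N/\epsilon^\alpha+D/\epsilon^\beta)$. Then systems with $\kappa(A)\le K$ and at most $s=\Theta(K^{2q-2})$ non-zeros per row can be solved in time $\widetilde O(msK^{q\alpha})$, against $\widetilde O(msK)$ for CG. If $\alpha=0<\beta$, then $\mathrm{LTH}_k^2$ is false for $k=1/\beta-1/2>0$.*

*Proof.* Here $1/\epsilon=\widetilde O(K^q)$, so the time is $\widetilde O(msK^{q\alpha}+mK^{q\beta})$. The two terms have the same order because $q(\beta-\alpha)=2q-2$. If $\alpha=0$ and $K=n^{1/\beta-1/2}$, then $K^{2q-2}=n$. ∎

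The known exponent pairs $(1,1)$ and $(0,2)$ both lie on the boundary $\alpha+\beta=2$.

**Corollary 3.3.** *Let $\alpha_{\rm LE},\alpha_{\rm P},\alpha_{\rm C}$ be the infima of the non-negative exponents achievable for the three problems in Theorem 1.2. Then $\alpha_{\rm P}$ and $\alpha_{\rm C}$ both lie in $[\alpha_{\rm LE},\,(2+\alpha_{\rm LE})/3]$.*

*Proof.* CG gives $\alpha_{\rm LE}\le1$. The lower bound is Theorem 3.1, and the upper bound is Theorem 3.2. ∎

Theorem 1.2 follows.

**Remark 3.1.** Neither exponent in $\sqrt{s(A)}\,K$ can be lowered without beating CG outright. Suppose Theorem 3.1 held with $1/\epsilon=\widetilde O(s(A)^xK^y)$ for some $x,y>0$.

- If $y<1$, then [AZO15] would solve bounded-degree systems in time $\widetilde O(NK^y)$.
- If $x<1/2$, then [KY14] would solve all $n\times n$ systems with $K\le n^{(1-2x)/(2y)}$ in time $\widetilde O(n^2)$.

## 4 Reduction

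**Normalization.** Scale $A$ so that the largest Euclidean norm of a row or column is 1. Then $\sigma_{\max}(A)\ge1$, and hence $\sigma_{\min}(A)\ge1/K$. Write $s=s(A)$ and $D=m+n$, and define

$$M=\begin{pmatrix}I&2KA^\top\\-2KA&I\end{pmatrix},\qquad\Gamma=3K\sqrt s .$$

The matrix $|M|$ is symmetric. Skew-symmetry of $M-I$ and Claim 2.1 give

$$e^\top Me=\|e\|_2^2\ \text{ for all }e,\qquad\|M^{-1}\|_2\le1,\qquad\||M|\|_2\le\Gamma.\tag{4.1}$$

### 4.1 Solving Inside a Known Box

Given $r\in\mathbb R^D$ and $u\in\mathbb R^D_{\ge0}$, put

$$U=\mathrm{diag}(u),\qquad B=UMU,\qquad c=Ur,\qquad\rho=|B|\mathbf 1.$$

If $|c|\le\rho$, the following is a packing LP in variables $p,q\ge0$:

$$\begin{aligned}\max\quad&\rho^\top(p+q)\\ \text{s.t.}\quad&B^+p+B^-q\le(\rho+c)/2,\\&B^-p+B^+q\le(\rho-c)/2,\\&p+q\le\mathbf 1.\end{aligned}\tag{4.2}$$

Its covering version minimizes the same objective with all three inequalities reversed. That version is feasible at $p=q=\mathbf 1$.

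Each non-zero $B_{ij}$ places $p_j$ in one of the two constraints for row $i$, and $q_j$ in the other. So both LPs have the size and degree stated in Theorem 3.1.

The procedure $\mathrm{Box}(r,u)$ solves either version to accuracy $\epsilon$. It clips the entries of $p-q$ to $[-1,1]$ to obtain $t$, and returns $Ut$. If $|c|\le\rho$ fails, or the solver gives no feasible point, it returns $0$.

**Lemma 4.1.** *Suppose $z=M^{-1}r$ satisfies $|z|\le u$, and the LP solver succeeds. Then $\widehat z=\mathrm{Box}(r,u)$ satisfies $\|\widehat z-z\|_2^2\le4\epsilon\Gamma\|u\|_2^2$.*

*Proof.* Write $z=Ut^*$ with $|t^*|\le\mathbf 1$. Then $c=Bt^*$, so $|c|\le\rho$.

Since $|B|$ is symmetric, the left sides of the first two groups of constraints sum to the objective. The point $p=(\mathbf 1+t^*)/2$, $q=(\mathbf 1-t^*)/2$ makes every constraint tight. So in both versions

$$\mathrm{OPT}=\mathbf 1^\top\rho=u^\top|M|u\le\Gamma\|u\|_2^2 .$$

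At the returned point, the absolute slacks of those two groups therefore sum to at most $\epsilon\,\mathrm{OPT}$. Subtracting the second group from the first gives

$$\|B(p-q)-c\|_1\le\epsilon\,\mathrm{OPT}.$$

For packing, $t=p-q$. For covering, $|t-(p-q)|\le p+q-\mathbf 1$, so clipping changes $B(p-q)$ by at most $\rho^\top(p+q-\mathbf 1)\le\epsilon\,\mathrm{OPT}$ in $\ell_1$ norm. In both cases $\|Bt-c\|_1\le2\epsilon\,\mathrm{OPT}$.

The error $e=Ut-z$ satisfies $|e|\le2u$ and $UMe=Bt-c$. By (4.1),

$$\|e\|_2^2=e^\top Me\le2\|UMe\|_1\le4\epsilon\,\mathrm{OPT}.\qquad∎$$

### 4.2 Finding the Boxes from a Sketch

Let $0<\eta\le1/2$. Let $T$ be the least positive integer with $2^T\ge2D(T^2+1)/\eta^2$, so that $T=O(\log(D/\eta))$. Set

$$\ell=T^2+1,\qquad\epsilon=\frac1{16\ell^2\Gamma}.\tag{4.3}$$

Amplify the LP solver so that each call fails with probability at most $2^{-T}/\ell$.

Let $G=[G_1,\dots,G_T]$ consist of $T$ blocks of size $\ell\times T$, with independent uniform $\pm1$ entries. The following procedure estimates a matrix $Z\in\mathbb R^{D\times\ell}$ from $G$, $MZ$ and $ZG$.

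> **Decode$(G,MZ,ZG)$.** Set $\widehat Z=0$. For $t=1,\dots,T$:
>
> 1. Let $u_i$ be the largest absolute entry in row $i$ of $ZG_t-\widehat ZG_t$.
> 2. Compute $R=MZ-M\widehat Z$.
> 3. For each column $R_j$, add $\mathrm{Box}(R_j,u)$ to column $j$ of $\widehat Z$.
>
> Return $\widehat Z$.

**Lemma 4.2.** *For every fixed $Z$, the output satisfies $\|\widehat Z-Z\|_F\le2^{-T}\|Z\|_F$ with probability at least $1-\eta/2$ over $G$ and the solver's coins.*

*Proof.* Condition on everything before round $t$. This fixes $E=Z-\widehat Z$, while $G_t$ is still uniform.

Let $E_{ij}$ be an entry of largest magnitude in row $i$, and let $g$ be a column of $G_t$. Once all signs but $g_j$ are fixed, $(Eg)_i$ has the form $a\pm E_{ij}$. At least one of these two values has magnitude at least $|E_{ij}|$. The $T$ columns are independent, so $u_i\ge\max_j|E_{ij}|$ except with probability $2^{-T}$. Cauchy–Schwarz also gives $\|u\|_2^2\le\ell\|E\|_F^2$ for every $G_t$.

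Thus, except with probability $(D+1)2^{-T}$, every column of $|E|$ is bounded by $u$ and all $\ell$ solver calls succeed. As $R=ME$, Lemma 4.1 shows that the next error $E'$ satisfies

$$\|E'\|_F^2\le\ell\cdot4\epsilon\Gamma\cdot\ell\|E\|_F^2=\|E\|_F^2/4.$$

Over all rounds, the failure probability is at most $T(D+1)2^{-T}\le\eta/2$. ∎

### 4.3 Hiding the Solution from the Sketch

**Lemma 4.3.** *Given $r$, one can compute $\widehat z$ such that $\|\widehat z-M^{-1}r\|_2\le\eta\|r\|_2$ with probability at least $1-\eta$. This takes $T\ell$ calls to Box and $N\cdot\mathrm{poly}(T)$ further time.*

*Proof.* We may assume $\|r\|_2=1$. Then $z=M^{-1}r$ has $\|z\|_2\le1$.

Draw $G$. It has $\ell$ rows and $\ell-1$ columns, so Gaussian elimination finds a unit vector $\theta=\theta(G)$ with $\theta^\top G=0$. Independently, draw $Z_0$ uniformly from $[-\Lambda,\Lambda]^{D\times\ell}$, where $\Lambda=\sqrt{D\ell}/\eta$. Compute

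$$\widehat Z=\mathrm{Decode}(G,\ MZ_0+r\theta^\top,\ Z_0G),\qquad\widehat z=(\widehat Z-Z_0)\theta .$$

The arguments of Decode are exactly $(G,MZ,ZG)$ for $Z=Z_0+z\theta^\top$.

This $Z$ depends on $G$, so Lemma 4.2 does not apply directly. For a matrix $X$, let $f(G,X)\in[0,1]$ be the probability, over the solver's coins, that $\mathrm{Decode}(G,MX,XG)$ has Frobenius error greater than $2^{-T}\|X\|_F$. Since $Z_0$ is independent of $G$, Lemma 4.2 gives $\mathbb E f(G,Z_0)\le\eta/2$.

Now fix $G$. Shifting the uniform distribution on $[-\Lambda,\Lambda]$ by $a$ moves it by at most $|a|/(2\Lambda)$ in total variation. The entries of $Z_0$ are independent, so the distance between the laws of $Z_0$ and $Z$ is at most

$$\frac{\|z\|_1\|\theta\|_1}{2\Lambda}\le\frac{\sqrt{D\ell}}{2\Lambda}=\frac\eta2.$$

Averaging over $G$ gives $\mathbb Ef(G,Z)\le\eta$.

We always have $\|Z\|_F\le\sqrt{D\ell}\,\Lambda+1\le2D\ell/\eta$. So with probability at least $1-\eta$,

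$$\|\widehat z-z\|_2=\|(\widehat Z-Z)\theta\|_2\le2^{-T}\cdot2D\ell/\eta\le\eta.\qquad∎$$

*Proof of Theorem 3.1.* We first solve $\mathrm{LEA}(A,b,1/2)$. Let $x^*$ satisfy $Ax^*=\Pi_Ab$. Apply Lemma 4.3 with

$$r=(4K^2A^\top b,\ 0),\qquad\eta=\frac{\delta^2}{16K^2s}.$$

Let $x$ and $\widehat x$ be the first $n$ coordinates of $M^{-1}r$ and $\widehat z$. Then $(I+4K^2A^\top A)x=4K^2A^\top Ax^*$, so

$$x-x^*=-(I+4K^2A^\top A)^{-1}x^*.$$

Since $\sigma_{\min}(A)\ge1/K$, expanding in singular vectors gives $\|A(x-x^*)\|_2\le\|Ax^*\|_2/5$.

Claim 2.1 gives $\|A\|_2\le\sqrt s$, and hence $\|r\|_2\le4K^2\sqrt s\,\|Ax^*\|_2$. Therefore

$$\|A(\widehat x-x)\|_2\le\sqrt s\,\eta\|r\|_2\le\|Ax^*\|_2/4.$$

So $\widehat x$ solves $\mathrm{LEA}(A,b,1/2)$, except with probability $\eta$.

Now apply Lemma 2.1. The total failure probability is at most $\eta\lceil\log_2(1/\delta)\rceil\le\delta$. As $T=O(L)$, we solve $O(L^4)$ LPs, and (4.3) gives $1/\epsilon=O(\sqrt sKL^4)$. ∎

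## 5 Reducing Bounded-Degree LPs to Linear Equations

We prove Theorem 3.2 with an interior point method. It takes $\widetilde O(\epsilon^{-2/3})$ steps, each solving a system of condition number $\widetilde O(\epsilon^{-1/3})$.

The Newton steps have a proximal term, as in regularized interior point methods [Roc76, FO12]. Where a step is too large we perturb the instance, an idea used for flows by Mądry [Mad13]. We bound the total perturbation in $\ell_1$, which makes the number of steps independent of the dimension. Notation in this section is independent of Section 4.

### 5.1 A Game on the Cube

Consider (1.1) with degree at most $d$. Delete columns with $c_j=0$. A row with $b_i=0$ forces its packing variables to zero and covers their columns for free, so delete it together with those columns. Then delete empty rows. If anything remains, rescale so that $b=\mathbf 1$, every column of $C$ has largest entry 1, and $\mathbf 1^\top c=1$. The point $\mathbf 1/d$ is feasible for packing, so $\mathrm{OPT}\ge1/d$.

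Put $a_i=\sum_{j:C_{ij}>0}c_j$, so that $\sum_ia_i\le d$. On the domain $0\le x\le\mathbf 1$, $0\le y\le a$, let $\mathcal L(x,y)=c^\top x+y^\top(\mathbf 1-Cx)$. Define

$$f(x)=\min_y\mathcal L=c^\top x-a^\top(Cx-\mathbf 1)^+,\qquad F(y)=\max_x\mathcal L=\mathbf 1^\top y+\mathbf 1^\top(c-C^\top y)^+.$$

Any $x$ and $y$ in the domain can be made feasible:

- Divide $x_j$ by $\max\{1,\max_{i:C_{ij}>0}(Cx)_i\}$. This lowers $x_j$ by at most $\sum_{i:C_{ij}>0}((Cx)_i-1)^+$. We get a feasible packing solution of value at least $f(x)$.
- For each $j$, add the deficit $(c-C^\top y)_j^+$ to some $y_i$ with $C_{ij}=1$. We get a feasible covering solution of cost $F(y)$.

It therefore suffices to achieve $F(y)-f(x)\le\epsilon/d$.

Substitute $x_j=(1+\xi_j)/2$ and $y_i=a_i(1+\zeta_i)/2$, and write $z=(\xi,\zeta)\in[-1,1]^D$. Then $(-\nabla_\xi\mathcal L,\nabla_\zeta\mathcal L)=Qz+q$, where $Q$ is skew-symmetric with entries $\pm a_iC_{ij}/4$ and degree at most $d$. Since $\sum_{i,j}a_iC_{ij}\le d^2$, we have

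$$S:=\sum_{i,j}|Q_{ij}|+\|q\|_1\le2d^2.$$

Define weights, which sum to 1, and an affine map:

$$w_i=\frac1{2D}+\frac{|q_i|+\sum_j|Q_{ij}|}{2S},\qquad W=\mathrm{diag}(w),\qquad g(z)=\frac{W^{-1}(Qz+q)}{2S}=Jz+g(0).$$

For the rest of this section, $\langle u,v\rangle=\sum_iw_iu_iv_i$, $\|v\|^2=\langle v,v\rangle$, and $\|v\|_{1,w}=\sum_iw_i|v_i|$.

By construction, $\langle v,Jv\rangle=0$ for all $v$, and $\|g(z)\|_\infty\le1$ on the cube. Also $\sum_j|J_{ij}|\le1$ and $\sum_iw_i|J_{ij}|\le w_j$. So $J$ does not increase $\|\cdot\|_\infty$ or $\|\cdot\|_{1,w}$, and by Cauchy–Schwarz it does not increase $\|\cdot\|$.

As $\mathcal L$ is affine in each argument,

$$F(y)-f(x)=\max_{z'\in[-1,1]^D}(Qz+q)^\top(z-z')=2S\cdot\mathrm{gap}(z),$$

where $\mathrm{gap}(z)=\langle g(z),z\rangle+\|g(z)\|_{1,w}$. Our target is $\mathrm{gap}(z)\le\epsilon/(4d^3)$.

### 5.2 Following the Central Path

Fix $0<\tau\le1/16$ and put $\Theta=\tau^{-1/2}$. Let $\phi(t)=t/(1-|t|)$, applied entrywise. Its derivative is $(1-|t|)^{-2}\ge1$.

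A *state* is a tuple $(\mu,z,v,\pi)$ with $\mu>0$, $z\in(-1,1)^D$, and

$$g(z)+\mu\phi(z)=\mu v+\pi,\qquad\|v\|\le1,\qquad\|v\|_\infty\le\Theta.\tag{5.1}$$

The vector $\pi$ is the accumulated perturbation. Since $|\phi(t)|-t\phi(t)=|t|\le1$, every state satisfies

$$\mathrm{gap}(z)\le\mu+2\|\mu v+\pi\|_{1,w}\le3\mu+2\|\pi\|_{1,w}.\tag{5.2}$$

To *clip* a vector $\tilde v$ is to write $\tilde v=v'+o$, where $v'$ truncates each entry to $[-\Theta,\Theta]$. Checking each entry gives

$$\|v'\|^2+2\Theta\|o\|_{1,w}\le\|\tilde v\|^2.\tag{5.3}$$

**Lemma 5.1.** *A state with $\mu=\tau$ and $\|\pi\|_{1,w}\le\tau^{3/2}$ can be computed in time $\widetilde O(N/\tau)$.*

*Proof.* We use the proximal point method. The map $R(z)=g(z)+\tau\phi(z)$ satisfies

$$\langle R(z)-R(z'),z-z'\rangle\ge\tau\|z-z'\|^2.$$

Let $P:\mathbb R\to(-1,1)$ be the inverse of $t\mapsto t+\tau\phi(t)/2$. It is 1-Lipschitz, and evaluating it means solving a quadratic.

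Given $z$, the map $y\mapsto P(z-g(y)/2)$ contracts $\|\cdot\|$ by a factor $1/2$. Starting at $y=z$, after $O(\log(1/\tau))$ iterations we have consecutive iterates $y,z'$ with $\|y-z'\|\le\tau^2/20$. Then

$$\widehat R:=2(z-z')=R(z')+e,\qquad\text{where }e=J(y-z').$$

The first display gives $\langle R(z)+e-\widehat R,\widehat R\rangle\ge\frac\tau2\|\widehat R\|^2$, so $(1+\tau/2)\|\widehat R\|\le\|R(z)\|+\|e\|$. Hence

$$\|R(z')\|\le\frac{\|R(z)\|}{1+\tau/2}+\frac{\tau^2}{10}.$$

We have $\|R(0)\|\le1$, so $O(\tau^{-1}\log(1/\tau))$ such rounds reach $\|R(z)\|\le\tau$. Clip $R(z)/\tau=v+o$, set $\pi=\tau o$, and apply (5.3). ∎

**Lemma 5.2.** *Let $((1+\tau)\mu,z,v,\pi)$ be a state with $\tau^{3/2}/2\le\mu\le\tau$ and $\|\pi\|_{1,w}\le1$. One can compute a state $(\mu,z',v',\pi')$ with*

$$\|\pi'-\pi\|_{1,w}\le\tau^3+288\,\tau^{3/2}\big(\|v\|^2-\|v'\|^2+4\tau\big).$$

*This takes $O(N)$ time and one LEA instance of accuracy $1/\mathrm{poly}(D/\tau)$. Its matrix is square, with $O(N)$ non-zeros, degree at most $d+1$, and condition number at most $9\tau^{-1/2}$.*

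*Proof.* **The Newton step.** Put $\sigma_i=1-|z_i|$, $\lambda=4\tau/\mu$ and $H=\mathrm{diag}(1/\lambda+\mu/\sigma_i^2)$. We approximately solve

$$(H+J)\Delta=-(1+\tau)\mu v+\tau\mu\phi(z).$$

Let $V=(WH)^{-1/2}$. Multiplying by $VW$ and using $V^{-1}\Delta$ as the unknown turns the matrix into $I+VQV/(2S)$. The second term is skew-symmetric. It equals $H^{-1/2}(W^{1/2}JW^{-1/2})H^{-1/2}$, so its spectral norm is at most $\lambda$. The condition number is thus at most $1+\lambda\le9\tau^{-1/2}$.

Since $w_i\ge1/(2D)$, we have $|\pi_i|\le2D$. By (5.1), $1/\sigma_i=1+|\phi(z_i)|\le\mathrm{poly}(D/\tau)$. So the right-hand side, the diagonal scalings and their inverses are all bounded by $\mathrm{poly}(D/\tau)$. A solve to accuracy $1/\mathrm{poly}(D/\tau)$ therefore gives $\Delta$ with

$$(H+J)\Delta=-\mu\bar v+\tau\mu\phi(z),\qquad\|\bar v-(1+\tau)v\|_\infty\le\tau^2.$$

It follows that $\|\bar v\|_\infty\le2\Theta$ and $\|\bar v\|^2\le\|v\|^2+3\tau$. Moreover $g(z)+(1+\tau)\mu\phi(z)=\mu\bar v+\bar\pi$ for some $\bar\pi$ with $\|\bar\pi-\pi\|_{1,w}\le\tau^3$.

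Put $\tilde v=-\Delta/(4\tau)$ and $h=\Delta/\sigma$, with entrywise division. The equation for $\Delta$ becomes

$$\mu\tilde v=\mu\bar v+J\Delta+\mu h/\sigma-\tau\mu\phi(z).\tag{5.4}$$

**The new residual.** Take the inner product of (5.4) with $\tilde v/\mu$. The term with $J$ vanishes, leaving

$$\|\tilde v\|^2=\langle\bar v,\tilde v\rangle-\frac{\|h\|^2}{4\tau}+\frac{\langle h,z\rangle}4.$$

Use $\langle\bar v,\tilde v\rangle\le(\|\bar v\|^2+\|\tilde v\|^2)/2$ and $\langle h,z\rangle\le\|h\|^2/(2\tau)+\tau/2$ to get

$$\|\tilde v\|^2+\frac{\|h\|^2}{4\tau}\le\|\bar v\|^2+\frac\tau4\le\|v\|^2+4\tau.$$

Because $|h|\ge4\tau|\tilde v|$, the left side is at least $(1+4\tau)\|\tilde v\|^2$. Hence $\|\tilde v\|\le1$. Clip $\tilde v=v'+o$. Then $v'$ obeys both norm bounds in (5.1), and (5.3) gives

$$2\Theta\|o\|_{1,w}+\frac{\|h\|^2}{4\tau}\le\|v\|^2-\|v'\|^2+4\tau.\tag{5.5}$$

**The new point.** Let $\tilde z=z+\Delta$ and $\tilde y=\mu\phi(z)+\mu h/\sigma$. By (5.4), $g(\tilde z)+\tilde y=\mu\tilde v+\bar\pi$. So any $z'\in(-1,1)^D$ gives a state if we set

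$$\pi'=\bar\pi+J(z'-\tilde z)+(\mu\phi(z')-\tilde y)+\mu o.\tag{5.6}$$

We choose each $z'_i$ to make $\chi_i=|z'_i-\tilde z_i|+|\mu\phi(z'_i)-\tilde y_i|$ small.

*Case 1: $|h_i|\le1/2$ and $\sigma_i\ge\sqrt\mu$.* Set $z'_i=\tilde z_i$. Between $z_i$ and $\tilde z_i$ we have $1-|t|\ge\sigma_i/2$, so $\phi'$ is $16/\sigma_i^3$-Lipschitz there. Hence

$$\chi_i\le8\mu\Delta_i^2/\sigma_i^3\le8\sqrt\mu\,h_i^2.$$

*Case 2: $|h_i|\le1/2$ and $\sigma_i<\sqrt\mu$.* Set $z_i'=\phi^{-1}(\tilde y_i/\mu)$. By symmetry assume $z_i>0$. Then $\tilde y_i/\mu=(1+h_i)/\sigma_i-1>0$, so $1-z'_i=\sigma_i/(1+h_i)$. Since $1-\tilde z_i=\sigma_i(1-h_i)$,

$$\chi_i=\sigma_ih_i^2/(1+h_i)\le2\sqrt\mu\,h_i^2.$$

*Case 3: $|h_i|>1/2$.* Set $z'_i=z_i$, so $\chi_i=4\tau|\tilde v_i|+\mu|h_i|/\sigma_i$. The last term of (5.4) has magnitude at most $\tau\mu/\sigma_i\le\mu|h_i|/(2\sigma_i)$. Therefore

$$\mu|h_i|/\sigma_i\le2\big(\mu|\tilde v_i|+\mu|\bar v_i|+4\tau|(J\tilde v)_i|\big).$$

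Substitute $\mu\le\tau$, $|\bar v_i|\le2\Theta$, $|\tilde v_i|\le\Theta+|o_i|$ and $|(J\tilde v)_i|\le\Theta+|(Jo)_i|$. This gives

$$\chi_i\le18\sqrt\tau+6\tau|o_i|+8\tau|(Jo)_i|.$$

In Case 3 we have $1\le4h_i^2$. So in all three cases

$$\chi_i\le72\sqrt\tau\,h_i^2+6\tau|o_i|+8\tau|(Jo)_i|.$$

As $J$ does not increase $\|\cdot\|_{1,w}$, equation (5.6) yields

$$\|\pi'-\bar\pi\|_{1,w}\le\|\chi\|_{1,w}+\tau\|o\|_{1,w}\le72\sqrt\tau\|h\|^2+15\tau\|o\|_{1,w}.$$

The right side is at most $288\tau^{3/2}$ times the left side of (5.5), which proves the lemma. ∎

*Proof of Theorem 3.2.* Start from Lemma 5.1, and apply Lemma 5.2 until $\mu\le\tau^{3/2}$. This takes $T=O(\tau^{-1}\log(1/\tau))$ steps. The bounds on $\pi$ telescope, so at every step

$$\|\pi\|_{1,w}\le\tau^{3/2}+T\tau^3+288\tau^{3/2}(1+4\tau T)=O(\tau^{3/2}\log(1/\tau)).$$

For $\tau$ below an absolute constant this is at most 1, as Lemma 5.2 requires. By (5.2), the final gap is $O(\tau^{3/2}\log(1/\tau))$. It is at most $\epsilon/(4d^3)$ if we take $\tau=c_d(\epsilon/\log(2/\epsilon))^{2/3}$, for a small enough constant $c_d>0$.

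By Lemma 2.1 and repetition, the assumed solver handles each Newton system in time $\widetilde O(N\tau^{-\alpha/2})$, with failure probability at most $1/(3T)$. The total time is

$$\widetilde O(N\tau^{-1-\alpha/2})=\widetilde O(N/\epsilon^{(2+\alpha)/3}).\qquad∎$$
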